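\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bv}{{\bm\vartheta}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\bN}{{\bm N}}
\newcommand{\bM}{{\bm M}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
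\newcommand{\cT}{\mathcal{T}}

\title{Second-Order Optimal Adaptive Experiments:\\ A Lai--Robbins-Type Formula with Bounded Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter who selects one of $k$ treatments for a population of $n$ individuals pays both for experimenting and for deploying the wrong treatment. Qin and Russo showed that the optimal total cost is $(1+o(1))\kappa_\bt\ln n$. We determine the next term. Among policies that deploy a wrong treatment with probability at most $1/n$, the optimal cost is
\[
\kappa_\bt\left(\ln n+\tfrac12\ln\ln n\right)+O(1).
\]
One policy attains this at every instance, and no policy saves a diverging amount on a set of instances of positive measure. The coefficient $\frac12$ is the same for every number of arms, every one-parameter exponential family and all analytic sampling costs. It becomes $-\frac12$ when mistakes are weighted by their regret. As a special case, the sample complexity of fixed-confidence best-arm identification is $T^*(\bt)\left(\ln\frac1\delta+\frac12\ln\ln\frac1\delta\right)+O(1)$.
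\end{abstract}

\section{Introduction}

Many adaptive experiments end with a commitment. Treatments are assigned sequentially for a while, and then one of them is given to everyone who remains. \citet{QR} model this practice by charging one cost for each assignment made during the experiment and another for each assignment made after it. Their main theorem says that the optimal total cost at an instance $\bt$ is asymptotic to $\kappa_\bt\ln n$ as the population size $n$ grows. The explicit constant $\kappa_\bt$ interpolates between the regret constant of \citet{LR} and the best-arm identification constant of \citet{GK}.

A result of this order cannot separate policies whose costs differ by $o(\ln n)$. The price of not knowing the instance lies entirely in that remainder. The experimenter has to learn which allocation to use, wait until the evidence against \emph{every} rival arm is strong, and calibrate a test against a continuum of alternatives. This paper shows that the first two tasks cost only a bounded amount. It also finds the cost of the third, up to a bounded amount.

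\subsection{Contributions}

\begin{enumerate}
\item \textbf{The exact second-order term.} Call a policy $s$-safe if its probability of a wrong deployment, weighted by the $s$-th power of the optimality gap, is at most $1/n$ at every instance. The policies of \citet{QR} are $0$-safe. Theorem~\ref{thm:main} shows that the optimal cost of an $s$-safe policy is $\kappa_\bt[\ln n+(\frac12-s)\ln\ln n]+O(1)$. The upper bound holds at every instance. The lower bound holds at almost every instance, and it cannot hold at all of them.

\item \textbf{Tracking loses only a constant.} Under the direct-tracking rule of \citet{GK}, the expected number of plays of each arm equals its ideal value for the chosen stopping threshold, up to $O(1)$ (Theorem~\ref{thm:tracking}). In particular, the tracking policy of \citet{QR} costs $\kappa_\bt(\ln n+6\ln\ln n+6\ln\ln\ln n)+O(1)$. Only its threshold has to be changed.

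\item \textbf{Consequences for best-arm identification and for length and regret.} We obtain the second-order term of the fixed-confidence sample complexity. We also obtain expansions of experiment length and total regret along the Pareto frontier. All remainders are bounded.
\end{enumerate}

\paragraph{Limitations of second-order asymptotics.} The $O(1)$ terms depend on the instance. We have not optimized the constants in the new threshold, and at realistic population sizes they may outweigh $\ln\ln n$. The upper bound assumes analytic sampling costs. This covers the length-regret objectives and the arm-specific costs of \citet{QR}, and Proposition~\ref{prop:sharp} shows that the formula can fail for costs that are only infinitely differentiable.

\section{A two-armed teaser}

This section is informal and is not used in the proofs. Take two Gaussian arms sampled equally often, and write $L=\ln n$. The alternative that is hardest to rule out places both means at their midpoint. If the true means were known, a likelihood ratio test would need $L$ nats of evidence to reach error probability $1/n$.

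Now let the means be unknown. An experiment of length proportional to $L$ estimates the gap to accuracy $L^{-1/2}$. So about $\sqrt L$ distinguishable instances have the same midpoint, and they must share the error probability allowed there. A typical one receives $1/(n\sqrt L)$, which raises the required evidence to $L+\frac12\ln L$. Next, suppose mistakes are weighted by the $s$-th power of the gap. The alternatives that matter have gap of order $1/L$, so the allowance grows by a factor $L^s$. This suggests $L+(\frac12-s)\ln L$.

With more arms one might expect a larger correction. There are $k$ unknown means, and the experiment waits for the slowest of $k-1$ statistics, each of which fluctuates by about $\sqrt L$. Our results show that neither effect changes the two-armed answer.

\section{Literature review}

The closest work is \citet{QR}. The model, the constant $\kappa_\bt$, the optimal allocation and the equilibrium strategy of their ``skeptic'' are taken from that paper. It builds on \citet{Chernoff} and on \citet{GK}, who introduced the tracking rule analyzed here. Related cost-aware identification problems are studied by \citet{Kanarios}, \citet{Yang} and \citet{Harding}.

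For fixed-confidence best-arm identification, the leading term $T^*(\bt)\ln(1/\delta)$ is due to \citet{GK}, and \citet{DS} identify the leading constant in far more general models. Finite-confidence upper bounds are given by \citet{DKM}, \citet{Barrier}, \citet{Poiani} and \citet{Nguyen}. Their remainders grow at least like a power of $\ln(1/\delta)$; for Track-and-Stop, \citet{Poiani} obtain the power $3/4$ up to logarithmic factors. The stopping threshold used by \citet{QR} comes from \citet{KK}. \citet{Bal} decomposes the slack in the classical lower bound into exact terms. Work on the gap-entropy conjecture \citep{Aronow,Yao} describes the dependence on the instance up to constant factors, which complements the limit taken here. To our knowledge, neither the optimal coefficient of $\ln\ln(1/\delta)$ nor an expansion with bounded remainder was known for this problem.

Second-order results are classical when there is one stream of data and a simple null hypothesis. There the term $\frac12\ln\ln(1/\delta)$ appears in the work of \citet{PS} and \citet{Pollak} on mixture tests; see also \citet{Lorden}. When experiments can be chosen, \citet{Keener} and \citet{LL} study second-order efficiency for finitely many states of nature. \citet{LiuSong} give a second-order analysis of sequential multiple testing. Our problem combines adaptive allocation, a continuum of instances and a composite null hypothesis.

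Several of our techniques are adapted from earlier work. The lower bound follows the volume argument behind the almost-everywhere redundancy bound of \citet{Rissanen}. The error analysis is a discrete form of the method of mixtures \citep{Robbins}. The analysis of the stopping time is in the spirit of nonlinear renewal theory \citep{LS}, although it uses no theorem from that theory. The new steps are to count instances along the level sets of the skeptic's best response, and to control the tracking error at the stopping time.

\section{Problem formulation}

There are $k\ge2$ arms and $n\ge3$ individuals. At time $t=0,1,\dots$ the experimenter either plays an arm $I_t$ and observes its outcome, or stops. If she stops at time $\tau<n$, she deploys an arm $\hat I_\tau$ to the remaining $n-\tau$ individuals. Otherwise $\tau=n$. A policy $\pi$ specifies these decisions for each $n$ and may be randomized.

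Let $N_{t,i}$ be the number of plays of arm $i$ before time $t$, and let $m_{t,i}$ be the mean of their outcomes. We imagine that each arm has an infinite i.i.d.\ list of outcomes, which are read in order. Throughout, $L=\ln n$ and $\|\cdot\|$ is the maximum norm.

\subsection{Outcome distributions and objectives}

Outcomes come from a regular, nondegenerate, one-parameter natural exponential family, indexed by its mean. The means range over an open interval $\cI$. The natural parameter $\eta(u)$ is a real-analytic function of the mean $u$, with $\eta'>0$. We write $d(u,v)$ for the Kullback--Leibler divergence from mean $u$ to mean $v$. Let $\Theta_i$ be the open set of $\bt\in\cI^k$ whose unique best arm $I^*(\bt)$ is $i$, and let $\Theta=\bigcup_i\Theta_i$. The objective is
\[
\Cost_\bt(n,\pi)=\E_\bt\Big[\sum_{i}C_i(\bt)N_{\tau,i}+(n-\tau)\Delta_{\hat I_\tau}(\bt)\Big].
\]
The first assumption is that of \citet{QR} and is always in force. The second is used only where stated.

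\begin{assumption}\label{as:basic}
On $\Theta$, each $C_i$ is positive and continuous, and $\Delta_{I^*}=0<\Delta_j$ for $j\ne I^*$.
\end{assumption}

\begin{assumption}\label{as:analytic}
Each $C_i$ is real-analytic on each of $\Theta_1,\dots,\Theta_k$.
\end{assumption}

Constant costs $C_i=c_i$ satisfy Assumption~\ref{as:analytic}. So do the \emph{length-regret objectives}, in which $\Delta_i=\theta_{I^*}-\theta_i$ and $C_i=c_{\rm len}+\Delta_i$ for some $c_{\rm len}>0$.

\subsection{First-order theory}

For $\theta_i\ge\theta_j$ and $\by\in(0,\infty)^k$, define
\[
D_{i,j}(\bt,\by)=y_i\,d(\theta_i,\bar\theta)+y_j\,d(\theta_j,\bar\theta),
\qquad\text{where}\quad
\bar\theta=\frac{y_i\theta_i+y_j\theta_j}{y_i+y_j}
\]
is the \emph{pooled mean}. Let $\hat I_t$ be an arm with the largest empirical mean. The stopping statistic is
\[
Z_t=\min_{j\ne\hat I_t}D_{\hat I_t,j}(\bmm_t,\bN_t),
\]
where $d$ is extended to the endpoints of $\cI$ in the usual way. It is evaluated only after every arm has been played. We use two known results.

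\begin{fact}[{\citealp[Appendix B and Theorem 4]{QR}}]\label{fact:first}
Let $\bt\in\Theta_i$. There is a unique $\bx=\bx(\bt)\in(0,\infty)^k$ such that
\begin{equation}\label{eq:x}
D_{i,j}(\bt,\bx)=1\quad(j\ne i)
\qquad\text{and}\qquad
\sum_{j\ne i}\lambda_j\,d(\theta_i,\mu_j)=C_i(\bt).
\end{equation}
Here $\mu_j=\mu_j(\bt)$ is the pooled mean of $\theta_i$ and $\theta_j$ under the weights $\bx$, and $\lambda_j=C_j(\bt)/d(\theta_j,\mu_j)$. Put $\kappa_\bt=\sum_{j\ne i}\lambda_j$. A policy is universally efficient if and only if $\Cost_\bt(n,\pi)\sim\kappa_\bt\ln n$ for all $\bt\in\Theta$.
\end{fact}

A policy is \emph{consistent} if its cost is $n^{o(1)}$ at each instance. It is \emph{universally efficient} if, at each instance, its cost is at most $1+o(1)$ times that of any consistent policy. The number $x_i$ is the ideal number of plays of arm $i$ per nat of evidence. We put
\[
\rho(\bt)=1\Big/\sum_ix_i(\bt)\qquad\text{and}\qquad\bp^*(\bt)=\rho(\bt)\,\bx(\bt).
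\]
Qin and Russo state Fact~\ref{fact:first} for the proportions $\bp^*$. The two forms agree because $D_{i,j}$ is homogeneous of degree one in the weights.

\begin{fact}[{\citealp{KK}; in this form \citealp[Appendix F.1]{QR}}]\label{fact:gamma}
Let
\[
\gamma_t(n)=\ln(n(k-1))+6\ln\Big(\tfrac12\ln(n(k-1))+2\Big)+6\ln\big(\ln(t/2)+1\big)+14.
\]
For every allocation rule, $n\ge3$ and $\bv\in\Theta$, we have $\Prob_\bv\big(\exists t:\ Z_t\ge\gamma_t(n),\ \hat I_t\ne I^*(\bv)\big)\le1/n$.
\end{fact}

\subsection{Safe policies}

Consistency is too weak a requirement to support a second-order lower bound, as Section~\ref{sec:subtle} explains. We therefore ask for a guarantee that is uniform over instances.

\begin{definition}[Safe policy]
Let $s\ge0$. A policy is $s$-safe if, for all $n\ge3$ and $\bv\in\Theta$,
\begin{equation}\label{eq:safe}
\E_\bv\Big[\min\{1,\vartheta_{I^*(\bv)}-\vartheta_{\hat I_\tau}\}^s\,;\ \tau<n,\ \hat I_\tau\ne I^*(\bv)\Big]\le\frac1n .
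\end{equation}
\end{definition}

For $s=0$ this bounds the probability of a wrong deployment. For $s=1$ it weights a mistake by its regret, capped at one. With Bernoulli outcomes, for example, a $1$-safe policy has expected post-experiment regret at most $1$ at every instance. We write
\[
b_n^{(s)}=\ln n+\left(\tfrac12-s\right)\ln\ln n .
\]

\section{Main results}

\subsection{An algorithm template}

The template has two inputs. The first is an allocation rule that does not depend on $n$ and can be run forever. The second is a sequence of thresholds $\beta_t(n)$, which may depend on the data observed before time $t$. Define
\begin{equation}\label{eq:template}
\tau^\circ=\inf\{t:\ \min_iN_{t,i}\ge1,\ Z_t\ge\beta_t(n)\},\qquad \tau=\min\{\tau^\circ,n\},
\end{equation}
and deploy the empirical best arm. \citet{QR} take $\beta_t(n)=\gamma_t(n)$.

Our threshold is lower whenever the data resemble an ideal experiment at some instance $\bt$. The resemblance is measured by
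\[
Q_t(\bt)=1+L\,\|\bmm_t-\bt\|^2+L\,\|\bN_t/L-\bx(\bt)\|^2 .
\]
Section~\ref{sec:game} supplies compact sets $K_1,K_2,\dots$ that cover $\Theta$, and constants $B_a\ge a$. Neither depends on $n$ or on the true instance. With $\min\emptyset=\infty$, put
\begin{equation}\label{eq:threshold}
\begin{aligned}
H_t&=\min\{B_aQ_t(\bt):\ a\ge1,\ \bt\in K_a,\ B_aQ_t(\bt)\le L\},\\
\beta^{(s)}_t(n)&=\min\big\{\gamma_t(2n),\ b_n^{(s)}+H_t\big\}.
\end{aligned}
\end{equation}
Only the finitely many $a\le L$ can contribute to $H_t$, so the minimum is attained when it is finite.

\subsection{Properties of tracking: bounded excess sample sizes}

\begin{definition}[Tracking rule]\label{def:tracking}
An allocation rule is a tracking rule if there is a constant $A_0$ such that, on every sample path and for all $t\ge A_0$:
\begin{enumerate}
\item[(i)] $\min_iN_{t,i}\ge\sqrt t/2$;
\item[(ii)] if $\bmm_t\in\Theta$, then $N_{t,I_t}\le\max\{\sqrt t,\ t\,p^*_{I_t}(\bmm_t)\}+A_0$.
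\end{enumerate}
\end{definition}

Condition (ii) says that an arm is not played while it is ahead of its current target. Direct tracking plays a least-sampled arm if some count is at most $(\sqrt t-k/2)^+$. Otherwise it plays a maximizer of $tp_i^*(\bmm_t)-N_{t,i}$, keeping the previous target proportions when $\bmm_t\notin\Theta$. It satisfies (i) because $N_{t,i}\ge(\sqrt t-k/2)^+-1$ for all $t$ and $i$ \citep[Lemma 8]{GK}. It satisfies (ii) because the numbers $tp_i^*(\bmm_t)-N_{t,i}$ sum to zero.

\begin{theorem}[Sample sizes under tracking]\label{thm:tracking}
Let Assumption~\ref{as:analytic} hold and fix $\bt\in\Theta$. Apply \eqref{eq:template} with a tracking rule, and suppose the resulting policy is $s$-safe for some $s$. Suppose there are a constant $B$ and numbers $b_n=L+O(\ln L)$ such that, for all large $n$,
\begin{enumerate}
\item[(a)] $L-\sqrt L\le\beta_t(n)\le\gamma_t(2n)$ for all $t$;
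\item[(b)] $b_n-B\le\beta_t(n)\le b_n+BQ_t(\bt)$ whenever $BQ_t(\bt)\le L$.
\end{enumerate}
Then, for every arm $i$,
\[
\E_\bt[N_{\tau,i}]=x_i(\bt)\,b_n+O(1)\qquad\text{as }n\to\infty .
\]
The same holds with $\tau^\circ$ in place of $\tau$.
\end{theorem}

No term of order $\sqrt L$ appears because the target $\bp^*(\bmm_t)$ balances the \emph{empirical} evidence against the rival arms. The $k-1$ statistics do fluctuate by $\sqrt L$, but they do so together.

\subsection{A second-order Lai--Robbins-type formula}

Let $\pi^{(s)}$ be the policy \eqref{eq:template} with direct tracking, or any other tracking rule, and the threshold \eqref{eq:threshold}.

\begin{theorem}[Second-order Lai--Robbins-type formula]\label{thm:main}
Fix $s\ge0$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:analytic}, the policy $\pi^{(s)}$ is $s$-safe, and for every $\bt\in\Theta$,
\[
\Cost_\bt(n,\pi^{(s)})=\kappa_\bt\Big[\ln n+\big(\tfrac12-s\big)\ln\ln n\Big]+O(1).
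\]
\item[(ii)] For every compact $K\subset\Theta$ there are $C$ and $n_0$ such that, for every $s$-safe policy $\pi$, $n\ge n_0$ and $z\ge0$,
\[
\mathrm{Leb}\big\{\bt\in K:\ \Cost_\bt(n,\pi)\le\kappa_\bt\,(b_n^{(s)}-z)\big\}\le Ce^{-z}.
\]
Moreover, for every $s$-safe $\pi$ and Lebesgue-almost every $\bt\in\Theta$,
\[
\limsup_{n\to\infty}\big[\Cost_\bt(n,\pi)-\kappa_\bt\,b_n^{(s)}\big]>-\infty .
\]
\end{enumerate}
\end{theorem}

\subsection{Best-arm identification and the Pareto frontier}

In fixed-confidence best-arm identification there is no population. An algorithm is $\delta$-correct if, at every instance, it returns a wrong arm with probability at most $\delta$. The characteristic time $T^*(\bt)$ of \citet{GK} is the value of $\kappa_\bt$ when all $C_i=1$.

\begin{corollary}\label{cor:bai}
There are $\delta$-correct algorithms whose sample sizes $\tau_\delta$ satisfy, for every $\bt\in\Theta$,
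\[
\E_\bt[\tau_\delta]=T^*(\bt)\Big(\ln\frac1\delta+\frac12\ln\ln\frac1\delta\Big)+O(1)\qquad\text{as }\delta\to0 .
\]
For any family of $\delta$-correct algorithms, the instances at which the remainder in this formula tends to $-\infty$ form a Lebesgue null set.
\end{corollary}

\begin{corollary}\label{cor:pareto}
\begin{enumerate}
\item[(i)] Under a length-regret objective, $\pi^{(s)}$ has expected length $b_n^{(s)}\sum_ix_i(\bt)+O(1)$ and expected total regret $b_n^{(s)}\sum_ix_i(\bt)(\theta_{I^*}-\theta_i)+O(1)$.
\item[(ii)] Under Assumption~\ref{as:analytic}, direct tracking with the threshold $\gamma_t(n)$ has cost
\[
\kappa_\bt(\ln n+6\ln\ln n+6\ln\ln\ln n)+O(1).
\]
\end{enumerate}
\end{corollary}

As $c_{\rm len}$ varies, the two sums in (i) trace the Pareto frontier of \citet{QR}. The second-order term therefore rescales the frontier and leaves its shape unchanged.

\subsection{Technical subtleties}\label{sec:subtle}

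Theorem~\ref{thm:main} has three qualifications, and none can simply be dropped. The first is safety. By Fact~\ref{fact:first}, every $\pi^{(s)}$ is universally efficient, and its coefficient $\frac12-s$ is as negative as we like. So there is no best coefficient among all consistent policies. The other two are the exceptional null set and analyticity.

\begin{proposition}\label{prop:sharp}
Fix $s\ge0$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:analytic}, for each $\bt\in\Theta$ some $s$-safe policy has cost $\kappa_\bt(\ln n-s\ln\ln n)+O(1)$ at $\bt$.
\item[(ii)] For two unit-variance Gaussian arms, there are positive $C^\infty$ costs and a ball $K\subset\Theta$ such that Theorem~\ref{thm:main}(ii) holds on $K$ with $\ln n+(1-s)\ln\ln n$ in place of $b_n^{(s)}$.
\end{enumerate}
\end{proposition}

Part (i) identifies $\frac12\kappa_\bt\ln\ln n$ as the price of not knowing the instance in advance.

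\section{Explaining the second-order term by the Skeptic's Standoff game}\label{sec:game}

In the game of \citet{QR}, a skeptic contests an instance $\bt\in\Theta_i$ by proposing alternatives. In equilibrium the skeptic plays $\bv^j(\bt)$, $j\ne i$, with probability proportional to $\lambda_j$. The vector $\bv^j(\bt)$ is obtained from $\bt$ by replacing both $\theta_i$ and $\theta_j$ with $\mu_j(\bt)$.

The map $\bt\mapsto\bv^j(\bt)$ sends a $k$-dimensional set into a hyperplane. It loses at least one dimension, so many instances must share the error allowance of each alternative. This gives the following inequality, which implies Theorem~\ref{thm:main}(ii).

\begin{proposition}[Lower bound]\label{prop:kraft}
Fix $s\ge0$ and a compact $K\subset\Theta$. There are $C$ and $n_0$ such that, for every $n\ge n_0$ and every policy satisfying \eqref{eq:safe} for this $n$,
\[
\int_K\exp\Big(b_n^{(s)}-\frac1{\kappa_\bt}\sum_iC_i(\bt)\,\E_\bt[N_{\tau,i}]\Big)\,\mathrm d\bt\le C .
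\]
\end{proposition}

For the upper bound we need the map to lose at most one dimension.

\begin{definition}[Thin set]
A compact set $K\subset\Theta_i$ is thin if there is a constant $A$ with the following property. For each $j\ne i$ there is an index $l\in\{i,j\}$ such that
\begin{equation}\label{eq:thin}
\|\bt-\bt'\|\le A\big(\|\bv^j(\bt)-\bv^j(\bt')\|+|\theta_l-\theta'_l|\big)\qquad\text{for all }\bt,\bt'\in K .
\end{equation}
\end{definition}

On a thin set, an instance is determined by the skeptic's alternative and one further coordinate.

\begin{lemma}\label{lem:cover}
Under Assumption~\ref{as:analytic}, $\Theta$ is a countable union of thin sets $K_1,K_2,\dots$
\end{lemma}

\begin{proposition}[Safety]\label{prop:safety}
Let Assumption~\ref{as:analytic} hold and fix $s\ge0$. There are constants $B_a\ge a$ such that the threshold \eqref{eq:threshold} is $s$-safe with every allocation rule. In fact, \eqref{eq:safe} holds for $\tau^\circ$, with the event $\{\tau^\circ<\infty\}$ in place of $\{\tau<n\}$.
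\end{proposition}

These sets and constants complete the definition of $\pi^{(s)}$.

\section{Conclusion}

The optimal cost of a safe adaptive experiment is determined here up to an additive constant. The allocation that is optimal to first order remains optimal. The whole second-order term comes from calibrating the stopping rule along the one direction that the skeptic's alternative does not determine. It would be useful to know whether top-two Thompson sampling satisfies the conclusion of Theorem~\ref{thm:tracking}, and to find a threshold with the same expansion and small explicit constants.

\appendix

\section*{Outline of appendix}

\begin{enumerate}
\item Appendix~\ref{app:x} collects properties of the optimal allocation and proves Lemma~\ref{lem:cover}.
\item Appendix~\ref{app:lower} proves Proposition~\ref{prop:kraft}.
\item Appendix~\ref{app:safety} proves Proposition~\ref{prop:safety}.
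\item Appendix~\ref{app:tracking} proves Theorem~\ref{thm:tracking}.
\item Appendix~\ref{app:final} deduces Theorem~\ref{thm:main}, its corollaries and Proposition~\ref{prop:sharp}.
\end{enumerate}
The letters $c$ and $C$ without subscripts denote positive constants. They may change from line to line and never depend on $n$.

\section{Properties of the optimal allocation}\label{app:x}

\subsection{Two identities}

In an exponential family, $d(u,w)=d(u,v)+d(v,w)+(u-v)(\eta(v)-\eta(w))$. Apply this to arms $1$ and $j$, with their pooled mean $\bar\theta$ as the intermediate point. Since $y_1(\theta_1-\bar\theta)=-y_j(\theta_j-\bar\theta)$, we get, for all $u,v\in\cI$,
\begin{equation}\label{eq:pyth}
\begin{aligned}
y_1d(\theta_1,u)+y_jd(\theta_j,v)={}&D_{1,j}(\bt,\by)+y_1d(\bar\theta,u)+y_jd(\bar\theta,v)\\
&+y_1(\theta_1-\bar\theta)\big(\eta(v)-\eta(u)\big).
\end{aligned}
\end{equation}
Also $\partial_vd(u,v)=(v-u)\eta'(v)$. Hence $d(u,v)$ increases as $v$ moves away from $u$, and $c(u-v)^2\le d(u,v)\le C(u-v)^2$ on compact subintervals of $\cI$.

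For $\bt\in\Theta_1$ and $\by\in(0,\infty)^k$, equations \eqref{eq:x} and \eqref{eq:pyth} give the duality relation of \citet{QR}:
\begin{equation}\label{eq:dual}
\sum_iC_i(\bt)y_i=\sum_{j\ne1}\lambda_j\big[y_1d(\theta_1,\mu_j)+y_jd(\theta_j,\mu_j)\big]\ge\kappa_\bt\min_{j\ne1}D_{1,j}(\bt,\by).
\end{equation}
Equality holds at $\by=\bx(\bt)$, so $\kappa_\bt=\sum_iC_i(\bt)x_i(\bt)$. It also follows that $\kappa_\bt$ is an infimum over $\by$ of continuous functions of $\bt$. It is therefore measurable, and bounded on compact sets.

\subsection{Analyticity}

\begin{lemma}\label{lem:analytic}
Under Assumption~\ref{as:analytic}, the maps $\bx$, $\rho$, $\bp^*$ and $\mu_j$ ($j\ne i$) are real-analytic on $\Theta_i$.
\end{lemma}

\begin{proof}
Take $i=1$, and use the unknowns $v=1/x_1$ and $u_j=x_j/x_1$. Then $\mu_j=(\theta_1+u_j\theta_j)/(1+u_j)$, and \eqref{eq:x} becomes
\[
g_j(u_j)=v\quad(j\ne1),\qquad\sum_{j\ne1}C_j(\bt)\,r_j(u_j)=C_1(\bt),
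\]
where $g_j=d(\theta_1,\mu_j)+u_jd(\theta_j,\mu_j)$ and $r_j=d(\theta_1,\mu_j)/d(\theta_j,\mu_j)$. These equations are analytic in $(\bt,\bm u,v)$. The formula for $\partial_vd$ gives $g_j'=d(\theta_j,\mu_j)>0$. It also gives $r_j'>0$, because $\mathrm d\mu_j/\mathrm du_j<0$ and $\theta_j<\mu_j<\theta_1$.

Let $(\dot{\bm u},\dot v)$ lie in the kernel of the Jacobian with respect to $(\bm u,v)$. The first equations give $\dot u_j=\dot v/g_j'$. The last then gives $\dot v\sum_jC_jr_j'/g_j'=0$, so the kernel is trivial. The analytic implicit function theorem and the uniqueness in Fact~\ref{fact:first} complete the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

It suffices to fix $j\ne1$ and to cover $\Theta_1$ by countably many compact sets that satisfy \eqref{eq:thin} for this $j$. Intersecting one set for each $j$ then gives a countable cover by thin sets.

For $\alpha\in\mathbb N_0^2$, let $f_\alpha$ be the partial derivative of $\mu_j$ of order $\alpha$ in the variables $(\theta_1,\theta_j)$. Let $\{l,l'\}=\{1,j\}$. Let $R\subset\Theta_1$ be a closed box with rational corners on which $\partial f_\alpha/\partial\theta_{l'}$ does not vanish. Put $K=R$ if $\alpha=0$, and $K=R\cap\{f_\alpha=0\}$ otherwise. There are countably many such sets. By the mean value theorem, for $\bt,\bt'\in R$,
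\[
|\theta_{l'}-\theta'_{l'}|\le C\Big(|f_\alpha(\bt)-f_\alpha(\bt')|+\max_{i\ne l'}|\theta_i-\theta_i'|\Big).
\]
For $\bt,\bt'\in K$, the first term on the right is either zero or $|\mu_j(\bt)-\mu_j(\bt')|$. Both $\mu_j(\bt)$ and the $\theta_i$ with $i\notin\{1,j\}$ are coordinates of $\bv^j(\bt)$. So $K$ satisfies \eqref{eq:thin}.

It remains to show that each $\bt\in\Theta_1$ lies in one of these sets. Freeze the coordinates other than $1$ and $j$. The resulting slice of $\Theta_1$ is an open convex subset of the plane. It contains a point $(\theta_1',\theta_j')$ with $\theta_1'>\theta_j'>\theta_1$. The function $\mu_j$ exceeds $\theta_1$ at that point and is below $\theta_1$ at $\bt$. So it is analytic and nonconstant on the slice, and one of its derivatives of positive order is nonzero at $\bt$. Choose one of the least positive order and write it as $\partial f_\alpha/\partial\theta_{l'}$. Then either $\alpha=0$ or $f_\alpha(\bt)=0$. Any small enough rational box $R$ containing $\bt$ gives a set $K$ that contains $\bt$. \qed

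\section{Proof of the lower bound}\label{app:lower}

Each $K\cap\Theta_i$ is compact, so we may assume $K\subset\Theta_1$. In this appendix, constants may depend on $K$ and $s$, but not on $\bt\in K$ or on the policy, and $n$ is large. Choose $u_-<u_+$ in $\cI$ and $c_0>0$ so that all coordinates of points of $K$ lie in $[u_-+c_0,\,u_+-c_0]$.

Condition \eqref{eq:safe} implies that, for every $\bv\in\cI^k$ with $\vartheta_1<\max_i\vartheta_i$,
\begin{equation}\label{eq:null}
\Prob_\bv(\tau<n,\ \hat I_\tau=1)\le n^{-1}\min\{1,\max_i\vartheta_i-\vartheta_1\}^{-s}.
\end{equation}
This is immediate for $\bv\in\Theta$. It extends to instances with ties by continuity, because the event depends on at most $n$ outcomes of each arm.

\subsection{A safe policy does not deploy early}

\begin{lemma}\label{lem:early}
There is $c>0$ such that, with $q=\lceil cL\rceil$, every $\bt\in K$ satisfies
\[
\Prob_\bt(\tau<n,\ \hat I_\tau\ne1)+\Prob_\bt\big(\tau<n,\ \min_iN_{\tau,i}<q\big)\le C/L .
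\]
\end{lemma}

\begin{proof}
The first probability is at most $C/n$ by \eqref{eq:safe}, since gaps are bounded below on $K$. Fix an arm $i$. Obtain $\bv$ from $\bt$ by changing $\theta_i$ to $u_-$ if $i=1$, and to $u_+$ otherwise. Arm $1$ is then suboptimal under $\bv$ by at least $c_0$.

Let $\Lambda_h$ be the log-likelihood ratio of $\theta_i$ to $\vartheta_i$ on the first $h$ outcomes of arm $i$. Under $\Prob_\bt$, its increments have mean and variance bounded uniformly over $K$. Choose $c$ so that $\E_\bt\Lambda_h\le L/4$ for all $h<q$ and all $i$. Kolmogorov's inequality gives $\Prob_\bt(\max_{h<q}\Lambda_h>L/2)\le C/L$. The likelihood ratio of the observed history is $\exp(\Lambda_{N_{\tau,i}})$, so
\[
\Prob_\bt(\tau<n,\ \hat I_\tau=1,\ N_{\tau,i}<q)\le C/L+e^{L/2}\,\Prob_\bv(\tau<n,\ \hat I_\tau=1).
\]
The last term is at most $Cn^{-1/2}$ by \eqref{eq:null}. Sum over $i$.
\end{proof}

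\subsection{Completing the proof of Proposition~\ref{prop:kraft}}

Write $b=b_n^{(s)}$ and $y_i=\E_\bt[N_{\tau,i}]$. Define the event
\[
\cA=\{\tau<n,\ \hat I_\tau=1,\ \min_iN_{\tau,i}\ge q\}.
\]
Let $\zeta_i$ be the mean of the first $q$ outcomes of arm $i$. For $j\ne1$, put
\[
\varphi_{j,\bt}=\mathbf 1_\cA\cdot\big[b-L(\zeta_1-\theta_1)^2-L(\zeta_j-\theta_j)^2\big].
\]
This is a function of the observed history and the policy's random seed.

\paragraph{The shared error allowance.} Let $U=[u_-,u_+]\cap L^{-1/2}\mathbb Z$, so that $|U|\le C\sqrt L$. For $u\in U$, obtain $\bv^{j,u}$ from $\bt$ by replacing $(\theta_1,\theta_j)$ with $(u,\,u+1/L)$. By \eqref{eq:null}, $\Prob_{\bv^{j,u}}(\cA)\le L^s/n$. Define
\[
V_j(\bt)=\sum_{u\in U}\E_{\bv^{j,u}}\big[\mathbf 1_\cA\,e^{\varphi_{j,\bt}}\big].
\]
The measures in this sum do not depend on $(\theta_1,\theta_j)$. Integrating the Gaussian kernel first gives
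\begin{equation}\label{eq:V}
\iint V_j(\bt)\,\mathrm d\theta_1\,\mathrm d\theta_j\le|U|\cdot e^b\cdot\frac CL\cdot\frac{L^s}n\le C .
\end{equation}
Hence $\int_KV_j\le C$.

\paragraph{The information needed at one instance.} The integrand in Proposition~\ref{prop:kraft} is at most one unless $\sum_iC_i(\bt)y_i\le\kappa_\bt b$. Consider a $\bt\in K$ that satisfies this inequality. Then $\E_\bt\tau\le CL$, so $\Prob_\bt(\tau=n)\le CL/n$. Lemma~\ref{lem:early} now gives $\Prob_\bt(\cA)\ge1-C/L$. Also $\E_\bt(\zeta_i-\theta_i)^2\le C/L$. Therefore $\E_\bt\varphi_{j,\bt}\ge b-C$.

By Wald's identity, the divergence between the laws of the history and seed under $\bt$ and $\bv$ is $\sum_iy_id(\theta_i,\vartheta_i)$. By the Donsker--Varadhan inequality, it is at least $\E_\bt\varphi-\ln\E_\bv e^\varphi$ for any integrable function $\varphi$ of the history and seed. So for every $u\in U$,
\begin{equation}\label{eq:DV}
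y_1d(\theta_1,u)+y_jd(\theta_j,u+1/L)\ge b-C-\ln\big(1+V_j(\bt)\big).
\end{equation}
Choose $u$ within $L^{-1/2}$ of the pooled mean of $\theta_1$ and $\theta_j$ under the weights $\by$. Since $y_1,y_j\le CL$, identity \eqref{eq:pyth} shows that the left side of \eqref{eq:DV} is at most $D_{1,j}(\bt,\by)+C$. Then \eqref{eq:dual} yields
\[
\exp\Big(b-\frac1{\kappa_\bt}\sum_iC_i(\bt)y_i\Big)\le C\Big(1+\sum_{j\ne1}V_j(\bt)\Big).
\]
Integrating over $K$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:safety}}\label{app:safety}

Write $b=b_n^{(s)}$ and fix $\bv\in\Theta$. By Fact~\ref{fact:gamma}, stops with $Z_t\ge\gamma_t(2n)$ contribute at most $1/(2n)$ to the left side of \eqref{eq:safe}. At any other stop there are $a$ and $\bt\in K_a$ such that
\begin{equation}\label{eq:witness}
B_aQ_t(\bt)\le L\qquad\text{and}\qquad Z_t\ge b+B_aQ_t(\bt).
\end{equation}
Fix $a$, relabel the arms so that $K_a\subset\Theta_1$, and let $\cA_a$ be the event that \eqref{eq:witness} holds for some $t$ and some $\bt\in K_a$. Constants below may depend on $K_a$ and $s$. They do not depend on $B_a$, $n$, $\bv$ or the allocation rule.

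\subsection{Localization}

Under \eqref{eq:witness}, the point $(\bmm_t,\bN_t/L)$ is within $B_a^{-1/2}$ of $(\bt,\bx(\bt))$. So for all large $B_a$ it lies in one fixed compact subset of $\Theta_1\times(0,\infty)^k$. In particular $\hat I_t=1$, and a mistake is possible only if $j=I^*(\bv)\ne1$. Assume this and put $h=\vartheta_j-\vartheta_1>0$. We will show that, for all large $B_a$,
\begin{equation}\label{eq:goal}
\min\{1,h\}^s\,\Prob_\bv(\cA_a)\le Ce^{-B_a}/n .
\end{equation}
We may then choose $B_a\ge a$ so that the right side is at most $2^{-a-1}/n$. Summing over $a$ proves the proposition.

\subsection{A likelihood ratio that must be large}

Let $\cN$ be a maximal $L^{-1/2}$-separated subset of $K_a$. Suppose \eqref{eq:witness} holds. Write $Q=Q_t(\bt)\ge1$, and choose $\bg\in\cN$ within $L^{-1/2}$ of $\bt$. Let $\bar m$ be the pooled mean of $m_{t,1}$ and $m_{t,j}$ under the weights $\bN_t$. Obtain $\tilde\bmm$ from $\bmm_t$ by replacing these two coordinates with $\bar m$.

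The pooled mean is Lipschitz on the compact set above, and it equals $\mu_j(\bt)$ at $(\bt,\bx(\bt))$. The map $\bv^j$ is Lipschitz on $K_a$ by Lemma~\ref{lem:analytic}. Hence
\begin{equation}\label{eq:close}
L\,\|\tilde\bmm-\bv^j(\bg)\|^2\le CQ\qquad\text{and}\qquad\sum_iN_{t,i}\,d(m_{t,i},g_i)\le CQ .
\end{equation}
By \eqref{eq:pyth} and $D_{1,j}(\bmm_t,\bN_t)\ge Z_t$,
\begin{align}
\sum_iN_{t,i}\,d(m_{t,i},\vartheta_i)
&\ge Z_t+\sum_iN_{t,i}\,d(\tilde m_i,\vartheta_i)+N_{t,1}(m_{t,1}-\bar m)\big(\eta(\vartheta_j)-\eta(\vartheta_1)\big)\notag\\
&\ge Z_t+cL\min\big\{1,\ \|\tilde\bmm-\bv\|^2+h\big\}.\label{eq:far}
\end{align}
To check the second line, note that $N_{t,i}\ge cL$ and $m_{t,1}-\bar m\ge c$. Fix a compact interval $J\subset\cI$ that contains all possible coordinates of $\tilde\bmm$ with a positive margin. If $\bv\in J^k$, use $d(u,v)\ge c(u-v)^2$ and $\eta'\ge c$ on $J$. Otherwise $d(\tilde m_i,\vartheta_i)\ge c$ for some $i$, and the remaining terms are nonnegative.

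Let $\ell_t(\bg)$ be the log-likelihood ratio of $\bg$ to $\bv$ at time $t$. Since $\bmm_t\in\cI^k$, it equals $\sum_iN_{t,i}[d(m_{t,i},\vartheta_i)-d(m_{t,i},g_i)]$. By \eqref{eq:close}, $\|\tilde\bmm-\bv\|^2\ge\frac12\|\bv^j(\bg)-\bv\|^2-CQ/L$. Together with \eqref{eq:witness}--\eqref{eq:far}, this gives
\[
\ell_t(\bg)\ge b+(B_a-C)Q+cL\min\big\{1,\ \|\bv^j(\bg)-\bv\|^2+h\big\}.
\]
When $B_a\ge C$ we may replace $Q$ by $1$. Under $\Prob_\bv$, each process $e^{\ell_t(\bg)}$ is a nonnegative martingale with mean one. Ville's inequality and a union bound over $\cN$ give
\begin{equation}\label{eq:union}
\min\{1,h\}^s\,\Prob_\bv(\cA_a)\le Ce^{-b-B_a}\Big[|\cN|e^{-cL}+h^se^{-cLh}\sum_{\bg\in\cN}e^{-cL\|\bv^j(\bg)-\bv\|^2}\Big].
\end{equation}

\subsection{Counting the instances that share an alternative}

By \eqref{eq:thin}, the points $(g_l,\bv^j(\bg))\in\mathbb R^{k+1}$, for $\bg\in\cN$, are $cL^{-1/2}$-separated. Let $q\ge1$ be an integer. The points with $\|\bv^j(\bg)-\bv\|\le qL^{-1/2}$ lie in a box with one side of length at most $C$ and $k$ sides of length $2qL^{-1/2}$. There are at most $Cq^k\sqrt L$ of them. So the sum in \eqref{eq:union} is at most
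\[
C\sqrt L\sum_{q\ge1}q^ke^{-c(q-1)^2}\le C\sqrt L .
\]
Also $h^se^{-cLh}\le CL^{-s}$, and $|\cN|\le CL^{k/2}$. The bracket in \eqref{eq:union} is therefore at most $CL^{1/2-s}$. Since $e^{-b}=L^{s-1/2}/n$, this proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:tracking}}\label{app:tracking}

Fix $\bt\in\Theta_1$ and run the allocation rule forever. Let $\cF_t$ be generated by the random seed and the first $t$ observations. Constants may depend on $\bt$, $s$, $A_0$ and $B$, and $n$ is large. Write $b=b_n$, and let $\rho$, $\bp^*$ and $\bx$ without arguments denote values at $\bt$. Until the last paragraph, $\tau$ stands for $\tau^\circ$. Put
\[
T=L/\rho,\qquad t_0=\lfloor T-L^{5/6}\rfloor,\qquad t_1=\lceil T+L^{5/6}\rceil,\qquad\cT=[T/2,\,t_1]\cap\mathbb Z .
\]

\subsection{Coarse estimates}

Let $\cE_u$ be the event that, for every arm $i$ and every $q\ge u^{1/5}$, the mean of the first $q$ outcomes of arm $i$ is within $q^{-2/5}$ of $\theta_i$. By Chernoff's inequality,
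\[
\Prob(\cE_u^c)\le C\sum_{q\ge u^{1/5}}e^{-cq^{1/5}}\le Cu^{-4}.
\]

\begin{lemma}\label{lem:coarse}
For large $u$, on $\cE_u$, every $t\ge u$ satisfies $\bmm_t\in\Theta_1$ and
\[
\|\bmm_t-\bt\|\le Ct^{-1/5},\qquad\|\bN_t-t\bp^*\|\le Ct^{4/5},\qquad|Z_t-\rho t|\le Ct^{4/5}.
\]
\end{lemma}

\begin{proof}
For $r\ge\sqrt u$, Definition~\ref{def:tracking}(i) gives $N_{r,i}\ge\sqrt r/2\ge u^{1/5}$. Hence $\|\bmm_r-\bt\|\le Cr^{-1/5}$. Now let $t\ge u$, and let $r<t$ be the last time at which arm $i$ was played. If $r<\sqrt u$, then $N_{t,i}\le\sqrt t+1$. Otherwise, Definition~\ref{def:tracking}(ii) and the Lipschitz continuity of $\bp^*(\cdot)$ near $\bt$ give $N_{t,i}=N_{r,i}+1\le rp_i^*+Cr^{4/5}$. In both cases $N_{t,i}-tp_i^*\le Ct^{4/5}$. These differences sum to zero, which proves the second bound. The third follows because $Z_t/t$ is a locally Lipschitz function of $(\bmm_t,\bN_t/t)$ with value $\rho$ at $(\bt,\bp^*)$.
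\end{proof}

Put $\cE=\cE_{\sqrt L}$ and $\cG=\cE\cap\{\tau\ge\sqrt L\}$. Lemma~\ref{lem:early}, with $K=\{\bt\}$, gives $\Prob(\cG^c)\le C/L$. On $\cE$, Lemma~\ref{lem:coarse} gives $Z_t<L-\sqrt L$ for $\sqrt L\le t\le t_0$, and $Z_{t_1}>\gamma_{t_1}(2n)$. By condition (a),
\[
t_0<\tau\le t_1\qquad\text{on }\cG .
\]
For $t\ge2T$ we have $\gamma_t(2n)\le\rho t/2+C\ln t$, which is below $Z_t$ on $\cE_t$. Hence
\begin{equation}\label{eq:tail}
\Prob(\tau>t)\le Ct^{-4}\quad(t\ge2T),\qquad\text{and so}\qquad\E[\tau;\cG^c]\le2T\,\Prob(\cG^c)+C\le C .
\end{equation}

\subsection{The tracking error is controlled by recent noise}

Let $M_{t,i}=N_{t,i}(m_{t,i}-\theta_i)$. Then $\bM_t$ is a martingale. For a constant $\varepsilon>0$ chosen below, define
\[
F_r=\sup_{t\ge r}\big(\|\bM_t-\bM_r\|-\varepsilon(t-r)\big)\ge0 .
\]
The logarithmic moment generating function of a centered outcome is $O(\alpha^2)$ near $\alpha=0$. So for small $\alpha>0$, the $2k$ processes $\exp(\pm\alpha M_{t,i}-\alpha\varepsilon t)$ are supermartingales. By Ville's inequality, every bounded stopping time $\sigma$ satisfies
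\begin{equation}\label{eq:Ftail}
\Prob(F_\sigma>z\mid\cF_\sigma)\le2ke^{-\alpha z}\qquad(z\ge0).
\end{equation}

Let $X_t=t\rho(\bmm_t)$ if $\bmm_t\in\Theta$, and $X_t=0$ otherwise. This is the value that $Z_t$ would take under perfect tracking. On $\cE$, define
\[
e_t=\|\bN_t-t\bp^*(\bmm_t)\|=\|\bN_t-X_t\,\bx(\bmm_t)\|,\qquad
\xi_t=e_t+|Z_t-X_t|+|X_t-X_{t-1}| .
\]

\begin{lemma}\label{lem:recent}
There are constants $\varepsilon$ and $A_1$ such that the following hold on $\cE$.
\begin{enumerate}
\item[(i)] For $r\le t$ in $\cT$ and $f\in\{\rho(\cdot),p_1^*(\cdot),\dots,p_k^*(\cdot)\}$,
\[
c(t-r)-CF_r\le tf(\bmm_t)-rf(\bmm_r)\le C(t-r+F_r).
\]
\item[(ii)] For each $t\in[t_0,t_1]$ there is $r\in\cT$ with $\xi_t+|X_t-X_r|\le A_1(1+F_r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have the identity
\[
N_{t,i}(m_{t,i}-m_{r,i})=M_{t,i}-M_{r,i}-(N_{t,i}-N_{r,i})(m_{r,i}-\theta_i).
\]
By Lemma~\ref{lem:coarse}, $N_{t,i}\ge cr$, and $\|\bmm_r-\bt\|\le\varepsilon$ for large $n$. Since $f$ is Lipschitz near $\bt$,
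\[
r\,|f(\bmm_t)-f(\bmm_r)|\le A_2\big(F_r+2\varepsilon(t-r)\big),
\]
where $A_2$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $2A_2\varepsilon\le f(\bt)/4$ for all $k+1$ functions $f$. The claim follows from
\[
tf(\bmm_t)-rf(\bmm_r)=(t-r)f(\bmm_t)+r\big(f(\bmm_t)-f(\bmm_r)\big)
\]
and $f(\bt)/2\le f(\bmm_t)\le2f(\bt)$.

(ii) The entries of $\bN_t-t\bp^*(\bmm_t)$ sum to zero, so some arm $i$ has $N_{t,i}-tp_i^*(\bmm_t)\ge e_t/k$. Let $r<t$ be the last time this arm was played. By Lemma~\ref{lem:coarse}, $N_{t,i}\sim Tp_i^*$ and $N_{\lceil T/2\rceil,i}\sim Tp_i^*/2$. So $r\in\cT$, and $rp_i^*(\bmm_r)\ge\sqrt r$. Definition~\ref{def:tracking}(ii) and part (i) give
\[
e_t/k\le1+A_0+rp_i^*(\bmm_r)-tp_i^*(\bmm_t)\le1+A_0+CF_r-c(t-r).
\]
Thus $e_t+(t-r)\le C(1+F_r)$. Part (i) with $f=\rho(\cdot)$ now bounds both $|X_t-X_r|$ and $|X_{t-1}-X_r|$ by $C(1+F_r)$. Finally, $D_{1,j}(\bmm_t,X_t\bx(\bmm_t))=X_t$ for every $j\ne1$. The partial derivatives of $D_{1,j}(\bmm_t,\cdot)$ are divergences between means in a fixed compact interval, so they are bounded. Hence $|Z_t-X_t|\le Ce_t$.
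\end{proof}

\subsection{The tracking error near the threshold}

The largest $F_r$ over $\cT$ can be of order $\ln L$, which is too large for our purpose. The next lemma uses the fact that $X_r$ spends only a bounded time near $b$.

\begin{lemma}\label{lem:G}
Let $G=\max_{r\in\cT}\big(5A_1(1+F_r)-|X_r-b|\big)^+$. Then $\E G\le C$. On $\cE$,
\begin{equation}\label{eq:xi}
\xi_t\le\tfrac14\big(G+|X_t-b|\big)\qquad\text{for all }t\in[t_0,t_1].
\end{equation}
\end{lemma}

\begin{proof}
With $r$ as in Lemma~\ref{lem:recent}(ii),
\[
5A_1(1+F_r)\le G+|X_r-b|\le G+|X_t-b|+A_1(1+F_r).
\]
Since $\xi_t\le A_1(1+F_r)$, this proves \eqref{eq:xi}.

To bound $\E G$, replace the maximum by a sum and condition the $r$-th term on $\cF_r$. By \eqref{eq:Ftail},
\[
\E G\le C\,\E\sum_{r\in\cT}e^{-c|X_r-b|}\le CL\,\Prob(\cE^c)+C\sum_{z=1}^\infty e^{-c(z-1)}\,\E[\nu_z;\cE],
\]
where $\nu_z$ is the number of $r\in\cT$ with $|X_r-b|\le z$. Let $\sigma$ be the first such $r$, or $t_1$ if there is none. This is a bounded stopping time. On $\cE$, Lemma~\ref{lem:recent}(i) shows that every such $r$ has $c(r-\sigma)\le2z+CF_\sigma$. So $\E[\nu_z;\cE]\le Cz$ by \eqref{eq:Ftail}. Since $\Prob(\cE^c)\le CL^{-2}$, the result follows.
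\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:tracking}}

Let $W=1+\max_{t\le t_1}\|\bM_t\|^2/L$. Doob's inequality gives $\E W\le C$. Put $S_t=G+|X_t-b|$.

\paragraph{The size of the threshold.} Work on $\cE$ with $t\in[t_0,t_1]$. Since $N_{t,i}\ge cL$,
\begin{equation}\label{eq:W}
L\,\|\bmm_t-\bt\|^2\le CW .
\end{equation}
By the definition of $e_t$,
\[
\|\bN_t-L\bx\|\le e_t+C|X_t-b|+C|b-L|+CL\|\bmm_t-\bt\| .
\]
Lemma~\ref{lem:coarse} gives $e_t+|X_t-b|\le CL^{5/6}$, and \eqref{eq:xi} gives $e_t+|X_t-b|\le2S_t$. Squaring the last display and dividing by $L$, we obtain
\[
Q_t(\bt)\le CW+CL^{-1/6}S_t .
\]
Lemma~\ref{lem:coarse} also gives $Q_t(\bt)\le CL^{2/3}$. So condition (b) applies throughout $[t_0,t_1]$.

\paragraph{The overshoot.} On $\cG$, both $\tau-1$ and $\tau$ lie in $[t_0,t_1]$. By (b), $Z_\tau\ge b-B$ and $Z_{\tau-1}<b+BQ_{\tau-1}(\bt)$. By \eqref{eq:xi}, $\xi_\tau\le S_\tau/4$. Hence $S_{\tau-1}\le\frac54S_\tau$ and $\xi_{\tau-1}\le\frac5{16}S_\tau$. Therefore
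\[
-B-\tfrac14S_\tau\le X_\tau-b\le\xi_\tau+\xi_{\tau-1}+BQ_{\tau-1}(\bt)\le\big(\tfrac9{16}+CL^{-1/6}\big)S_\tau+CW .
\]
For large $n$ this gives $|X_\tau-b|\le\frac34S_\tau+CW$, that is, $S_\tau\le4G+CW$. Consequently
\begin{equation}\label{eq:Ntau}
\|\bN_\tau-b\,\bx(\bmm_\tau)\|\le e_\tau+C|X_\tau-b|\le C(G+W)\qquad\text{on }\cG .
\end{equation}

\paragraph{Linearization.} Let $\bx'$ be the Jacobian of $\bx(\cdot)$ at $\bt$. On $\cG$, Taylor's theorem and \eqref{eq:W} give
\[
b\,\bx(\bmm_\tau)=b\,\bx+\bx'\,b(\bmm_\tau-\bt)+O(W).
\]
By \eqref{eq:Ntau}, $|bx_i-N_{\tau,i}|\le C(G+W+L\|\bmm_\tau-\bt\|)$. Using \eqref{eq:W} again,
\[
b(m_{\tau,i}-\theta_i)-\frac{M_{\tau,i}}{x_i}=\frac{(m_{\tau,i}-\theta_i)(bx_i-N_{\tau,i})}{x_i}=O(G+W).
\]
So, with the fixed matrix $\Psi=\bx'\,\mathrm{diag}(1/x_1,\dots,1/x_k)$,
\[
\|\bN_\tau-b\,\bx-\Psi\bM_\tau\|\le C(G+W)\qquad\text{on }\cG .
\]

\paragraph{Taking expectations.} Optional stopping gives $\E\bM_{\tau\wedge t_1}=0$. By the Cauchy--Schwarz inequality,
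\[
\big\|\E[\bM_\tau;\cG]\big\|=\big\|\E[\bM_{\tau\wedge t_1};\cG^c]\big\|\le\sqrt{L\,\E W}\,\sqrt{\Prob(\cG^c)}\le C .
\]
The quantities $\E G$, $\E W$, $b\,\Prob(\cG^c)$ and $\E[\tau;\cG^c]$ are all bounded. Hence $\E\bN_{\tau^\circ}=b\,\bx+O(1)$. Truncation at $n$ changes each count by at most $(\tau^\circ-n)^+$, whose mean is bounded by \eqref{eq:tail}. \qed

\section{Proofs of Theorem~\ref{thm:main} and its consequences}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Proposition~\ref{prop:safety} shows that $\pi^{(s)}$ is $s$-safe. Fix $\bt\in\Theta$, and choose $a$ with $\bt\in K_a$. For all $t\ge1$ we have $\gamma_t(2n)\ge b_n^{(s)}$, so $b_n^{(s)}\le\beta_t^{(s)}(n)\le\gamma_t(2n)$. If $B_aQ_t(\bt)\le L$, then $H_t\le B_aQ_t(\bt)$. Thus Theorem~\ref{thm:tracking} applies with $b_n=b_n^{(s)}$ and $B=B_a$. The within-experiment cost is
\[
\sum_iC_i(\bt)\,x_i(\bt)\,b_n^{(s)}+O(1)=\kappa_\bt\,b_n^{(s)}+O(1).
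\]
By \eqref{eq:safe}, a wrong deployment has probability $O(1/n)$ at the fixed instance $\bt$. So the post-experiment cost is $O(1)$.

(ii) The post-experiment cost is nonnegative, so Proposition~\ref{prop:kraft} gives
\[
\int_K\exp\big(b_n^{(s)}-\Cost_\bt(n,\pi)/\kappa_\bt\big)\,\mathrm d\bt\le C .
\]
Markov's inequality gives the first claim. By Fatou's lemma, the limit inferior of the integrand is finite almost everywhere on $K$. Countably many compact sets cover $\Theta$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bai}]
Take all $C_i=1$ and $s=0$. For the upper bound, let $n=\lceil1/\delta\rceil$ and run $\pi^{(0)}$ until $\tau^\circ$. It is $\delta$-correct by Proposition~\ref{prop:safety}, and Theorem~\ref{thm:tracking} gives the expansion. For the lower bound, truncate a $\delta$-correct algorithm at $n=\lfloor1/\delta\rfloor$. The truncated algorithm satisfies \eqref{eq:safe} and uses no more samples. Apply Proposition~\ref{prop:kraft} and Fatou's lemma along a sequence $\delta\to0$.
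\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pareto}]
Part (i) follows from the expansion of each $\E_\bt N_{\tau,i}$ and the bound on the post-experiment cost in the proof of Theorem~\ref{thm:main}(i). For part (ii), the policy is $0$-safe by Fact~\ref{fact:gamma}, and condition (a) of Theorem~\ref{thm:tracking} holds. For all large $B$, the inequality $BQ_t(\bt)\le L$ forces $L/(2\rho(\bt))\le t\le2L/\rho(\bt)$. On that range, $\gamma_t(n)=L+6\ln L+6\ln\ln L+O(1)$. So (b) holds with $b_n=L+6\ln L+6\ln\ln L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) In \eqref{eq:threshold}, use the single set $K_1=\{\bt\}$, and replace $b_n^{(s)}$ with $b=L-s\ln L$. In Appendix~\ref{app:safety}, the set $\cN$ now has one point, so the bracket in \eqref{eq:union} is at most $CL^{-s}$. Hence \eqref{eq:goal} still holds, and the policy is $s$-safe for large $B_1$. Theorem~\ref{thm:tracking} gives its cost at $\bt$.

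(ii) Let $K$ be a small closed ball around $(1,-1)$. Choose positive $C^\infty$ costs with $C_i(\bt)=\theta_i^2$ on $K$. There, \eqref{eq:x} gives $\mu_2=0$ and $\kappa_\bt=2$. Repeat the proof of Proposition~\ref{prop:kraft} with $U=\{0\}$ and $b=L+(1-s)\ln L$. Inequality \eqref{eq:V} still holds because $|U|=1$, and \eqref{eq:DV} is unchanged. Its left side is now
\[
\tfrac12y_1\theta_1^2+\tfrac12y_2(\theta_2-1/L)^2\le\frac1{\kappa_\bt}\sum_iC_i(\bt)y_i+C .
\]
So Proposition~\ref{prop:kraft} holds on $K$ with this $b$, and the proof of Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\end{document}
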